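# Optimal Solve Complexity for Large Scale Extended Trust Region Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended trust region subproblem (eTRS), in which a quadratic is minimized over a ball subject to $m$ linear inequalities. For $m=1$, Salahi, Taati and Wolkowicz solve it with at most three generalized eigenvalue problems. We determine how many large scale operations are needed to find and certify a global minimum for general $m$.

An operation, or *call*, is a shifted linear solve with $m+1$ right-hand sides, a computation of $m+1$ eigenpairs, or a computation of all local minimizers of a trust region subproblem with at most $m$ linear equations. Other work is not counted, and arithmetic is exact. For normalized data, $O(\log^2(1/\varepsilon))$ calls give accuracy $\varepsilon$ for every $m$ and every dimension. This is optimal in the worst case once $m\ge 6\log_2\log(1/\varepsilon)$. For exact optimality the worst-case number of calls is $2^{\Theta(m)}$. The lower bounds are unconditional and apply to every method that sees the Hessian only through calls and never errs.

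If a second ellipsoid replaces the linear constraints, then $\Omega(\varepsilon^{-1/2})$ solves with the Hessian of the Lagrangian can be necessary.

**Classification code:** 90C26, 90C46, 90C60, 65F15

## 1 Introduction

We consider the *extended trust region subproblem*

$$
p^*:=\min\{\,q(x):=x^TAx+2a^Tx \;:\; \|x\|^2\le 1,\ \ b_i^Tx\le\beta_i,\ i=1,\dots,m\,\},
\tag{eTRS}
$$

where $A$ is a large, possibly indefinite, symmetric $n\times n$ matrix. Without the linear constraints this is the *trust region subproblem*, TRS.

For TRS, one Lagrange multiplier proves global optimality [10, 16], and one generalized eigenvalue problem finds it [1]. A single linear constraint can destroy strong duality. Salahi, Taati and Wolkowicz [20] overcome this for $m=1$ by using the *local non-global minimizer*, LNGM, of TRS. They show that its multiplier is the second largest real eigenvalue of the pencil in [1], and deduce that three eigenvalue problems suffice. They propose this as a step toward the subproblems with many constraints that arise in sequential quadratic programming.

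For general $m$ one can compute the local minimizers on each of the $2^m$ faces [6, 11]. The problem is NP-hard when $m$ is part of the input, so some expensive search is to be expected. But NP-hardness does not say whether this search must involve the large matrix $A$. How many linear systems and eigenvalue problems of order $n$ are really needed? And how many are needed just to *prove* that a given point is globally optimal?

We answer both questions in a model that includes these operations.

- For any $m$, a list of $O(\log^2(1/\varepsilon))$ block solves, fixed after one eigenvalue computation, reduces eTRS to a problem in $O(m\log^2(1/\varepsilon))$ variables with error at most $\varepsilon$.
- This count cannot be improved once $m\ge6\log_2\log(1/\varepsilon)$. The bound holds even if we may compute the global minimizers and the LNGM of any TRS with Hessian $A$ and at most $m$ linear equations.
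- An exact answer requires $2^{\Theta(m)}$ such operations in the worst case. Thus no exact extension of the method of [20] by these operations can use polynomially many of them.

The main step is the lower bound. We show that $2d+3$ linear inequalities can create $2^d$ nearly optimal points that are linearly independent in a quantitative sense. A certificate has to account for a constant fraction of them.

Earlier global optimality conditions for eTRS include the conic reformulations for one constraint or two parallel constraints [8, 22], and strong duality under a dimension condition [13]. The active-set method of [19] uses the eigenvalue approach for many constraints, but computes stationary points. Lower bounds for TRS and eigenvector problems with matrix-vector products appear in [9, 21]; they do not cover linear solves. For the two-ellipsoid Celis–Dennis–Tapia (CDT) problem, see [5] for polynomial solvability and [7] for optimality conditions.

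Several of our tools come from elsewhere. The upper bound uses a standard rational approximation argument, see e.g. [3], and rational Krylov spaces are applied to TRS in [2]. The lower bound uses the indistinguishability method of [17] and the reflection technique of [4]. Its space of exponentials comes from rational approximation of the square root [12, 18].

### 1.1 Notation and Preliminaries

The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$. Norms are Euclidean or spectral, $H^\dagger$ is the Moore–Penrose inverse, and $B=[b_1\ \cdots\ b_m]$. The *compression* of $A$ to a subspace $L$ is the operator on $L$ with the same quadratic form as $A$.

**Theorem 1.1** (Global minimizers of TRS, [10, 16]). *Let $\rho>0$. A point $y$ minimizes $y^T\hat Ay+2\hat a^Ty$ over $\|y\|^2\le\rho$ if, and only if, it is feasible and there is $\theta\ge0$ with*

$$
(\hat A+\theta I)y=-\hat a,\qquad \hat A+\theta I\succeq0,\qquad \theta(\|y\|^2-\rho)=0 .
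$$

*The same $\theta$ serves for all global minimizers.*

We regard all data except $A$ as known.

**Definition 1.1** (Call). A *call* is one of the following operations.

- **(S)** Given $\theta\in\mathbb R$ and $R\in\mathbb R^{n\times(m+1)}$, return $AR$, $(A+\theta I)^\dagger R$ and the inertia of $A+\theta I$.
- **(E)** Given $j$, return those of $\lambda_j,\dots,\lambda_{j+m}$ that exist, with orthonormal eigenvectors.
- **(T)** Given $a'\in\mathbb R^n$, $\delta>0$ and an affine subspace $F$ of codimension at most $m$, return all local minimizers, global or not, of $x^TAx+2a'^Tx$ on $\{x\in F:\|x\|^2\le\delta\}$, with their values.

The three generalized eigenvalue problems in [20] amount to two calls of type (T).

**Definition 1.2** (Certificate). An instance is *normalized* if $\|A\|\le1$ and $\|a\|\le1$. A point is *$\varepsilon$-optimal* if it is feasible and $q(x)\le p^*+\varepsilon$. A list of calls with their answers is a *certificate of accuracy $\varepsilon$* for $x$ if $x$ is $\varepsilon$-optimal for every symmetric $A'$, $\|A'\|\le1$, for which all these answers are valid.

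An algorithm that sees $A$ only through calls, and never errs, has produced a certificate when it stops. The same is true of any sufficient optimality condition that is verified by calls. The calls in a certificate may be chosen with full knowledge of $A$.

**Theorem 1.2** (Main result). *There are absolute constants $c,C>0$ such that the following hold for all $m\ge1$ and $0<\varepsilon\le1/2$.*

1. *For every feasible normalized instance, an $\varepsilon$-optimal point can be computed and certified with at most $\min\{2^m,\ C\log^2(1/\varepsilon)\}$ calls. With $2^m$ calls the answer is exact.*
2. *There is a feasible normalized instance for which every certificate of accuracy $\varepsilon$ has at least $c\min\{2^{m/3},\ \log^2(1/\varepsilon)\}$ calls.*
3. *There is a feasible normalized instance for which every certificate of accuracy $0$ has at least $c\,2^{m/2}/m$ calls.*

Only calls are counted. Repeated solves with the same shift count separately, and the cost of solving small problems with known data is ignored.

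### 1.2 Outline

Section 2 recalls the LNGM and bounds what one call can reveal. Section 3 gives the algorithms. Section 4 constructs hard problems, completes the proof of Theorem 1.2, and treats the CDT problem. Section 5 concludes.

## 2 On the LNGM and the Information in a Call

### 2.1 Background on LNGM

Consider the TRS of Theorem 1.1 in dimension at least two. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\hat A$, and let $\hat a_i$ be the coordinates of $\hat a$ in an orthonormal eigenbasis. Define

$$
\phi(\theta):=\sum_{i:\ \hat a_i\ne0}\frac{\hat a_i^2}{(\mu_i+\theta)^2}\in[0,\infty].
$$

This function is convex on $[-\mu_2,-\mu_1]$. Where it is finite, we have

$$
\phi(\theta)=\|y(\theta)\|^2,\qquad \phi'(\theta)=-2\,y(\theta)^Tw(\theta),
\tag{2.1}
$$

with $y(\theta):=-(\hat A+\theta I)^\dagger\hat a$ and $w(\theta):=(\hat A+\theta I)^\dagger y(\theta)$.

**Theorem 2.1** (Characterization of the LNGM, [14, 15, 23]). *A point is an LNGM if, and only if, it equals $y(\theta)$ for some*

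$$
\theta\in J:=(\max\{0,-\mu_2\},\,-\mu_1)\quad\text{with}\quad \phi(\theta)=\rho,\quad \phi'(\theta)>0 .
$$

*There is at most one LNGM.*

### 2.2 Perturbations That a Call Cannot Detect

**Lemma 2.1.** *Let $H$ be symmetric, let $0\preceq E\preceq\eta I$, and let $\mathcal I$ be a closed interval, possibly a point. Suppose that $E$ vanishes on every eigenvector of $H$ whose eigenvalue is within distance $\eta$ of $\mathcal I$. Then $H$ and $H-E$ have the same eigenvalues in $\mathcal I$, with the same eigenspaces, and the same number of eigenvalues below $\mathcal I$.*

*Proof.* Let $W$ be the span of those eigenvectors. Both $W$ and $W^\perp$ are invariant under $H$ and $H-E$, and the two matrices agree on $W$. On $W^\perp$ the eigenvalues of $H$ are farther than $\eta$ from $\mathcal I$. By Weyl's inequality they move by at most $\eta$. ∎

We call the span $W$ in this proof the *window* of $H$ at $\mathcal I$.

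**Lemma 2.2.** *Let $m\ge2$ and $n\ge m+2$. Suppose that every compression of $A$ to a subspace of codimension at most $m$ has at most $3m$ eigenvalues in any closed interval of length $2\eta$. Then for each call and its answer there is a subspace $W$, with $\dim W\le8m$, such that the answer is also valid for $A-E$ whenever $0\preceq E\preceq\eta I$ and $EW=0$.*

*Proof.* For (S), let $W$ be spanned by the window of $A$ at $-\theta$ and the columns of $R$ and $(A+\theta I)^\dagger R$. Its dimension is at most $5m+2$. By Lemma 2.1 the inertia and the null space of $A+\theta I$ are unchanged. The returned solutions satisfy the same equations as before and are orthogonal to the same null space, so they are unchanged too.

For (E), take the window at the interval spanned by the returned eigenvalues. Its dimension is at most $7m+1$, and Lemma 2.1 applies.

For (T), write $F=x_0+L$ with $x_0\perp L$, put $\rho=\delta-\|x_0\|^2$, and include $x_0$ in $W$. If $\rho\le0$, nothing more is needed. Otherwise the call is a TRS on $L$, where $\dim L\ge2$. Its matrix $\hat A$ is the compression of $A$, and its linear term $\hat a$ is unchanged because $Ex_0=0$.

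Include the windows of $\hat A$ at $\mu_1$ and at $\mu_2$. By Lemma 2.1, the perturbed compression has the same two smallest eigenvalues and the same eigenspaces for them. Include one global minimizer. It satisfies Theorem 1.1 for the perturbed problem with the same multiplier, and the null space of the Lagrangian Hessian is unchanged. Hence the set of global minimizers is unchanged.

It remains to treat the LNGM. If $J$ is empty or $\hat a_1=0$, then by Theorem 2.1 neither problem has one. Otherwise $\phi(\theta)\to\infty$ as $\theta\uparrow-\mu_1$. We choose $\theta$ as follows.

- If an LNGM exists, let $\theta$ be its multiplier.
- If none exists, let $\theta$ minimize $\phi$ on the closure of $J$. Then $\phi(\theta)\ge\rho$, since otherwise convexity would give a root of $\phi=\rho$ in $J$ with positive derivative.

Include $y(\theta)$ and $w(\theta)$ in $W$. These vectors are unchanged, as in case (S). By (2.1), the perturbed function $\tilde\phi$ has the same value and derivative as $\phi$ at $\theta$.

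In the first case, $y(\theta)$ is therefore the unique LNGM of the perturbed problem. In the second case, $\theta$ also minimizes the convex function $\tilde\phi$ on the closure of $J$. Thus $\tilde\phi\ge\rho$ on $J$, and there is no LNGM.

All returned points lie in $W$, so their values are unchanged. Finally, $\dim W\le6m+4$. ∎

## 3 Algorithms and Subproblems for eTRS

### 3.1 Exact Solution

The following face enumeration is known [6, 11].

**Lemma 3.1.** *A feasible eTRS can be solved exactly with at most $2^m$ calls.*

*Proof.* For each $I\subseteq\{1,\dots,m\}$ such that the equations $b_i^Tx=\beta_i$, $i\in I$, are consistent, make a call (T) on their solution set with $a'=a$ and $\delta=1$. A global minimizer of eTRS is a local minimizer in the call for its active set. Hence the best feasible point among those returned is optimal. ∎

### 3.2 Main Algorithm

**Algorithm 3.1.**

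**INPUT:** a feasible normalized instance and $0<\varepsilon\le1/2$. Set $k=\lceil\log_2(9/\varepsilon)\rceil$.

1. Compute the $m+1$ smallest eigenpairs of $A$. If $n\le m+1$, then $A$ is now known; solve eTRS and STOP.
2. Let $U$ be the span of these eigenvectors and $\Pi$ the orthogonal projector onto $U^\perp$. Let $Z=\Pi[a\ B]$, and let $H$ be the restriction of $A-\lambda_{m+1}I$ to $U^\perp$.
3. For $i=-k,\dots,k-1$ and $j=1,\dots,k$, compute $(H+2^iI)^{-j}Z$.
4. Let $V$ be spanned by $U$, the columns of $Z$, and the columns computed in Step 3. Solve eTRS restricted to $V$.

**OUTPUT:** a minimizer of the restricted problem.

Each matrix in Step 3 costs one call (S), and only $2k$ distinct shifts occur. The answers determine the action of $A$ on $V$, so Step 4 needs no further calls.

**Theorem 3.1.** *Algorithm 3.1 makes at most $2k^2+1$ calls and returns an $\varepsilon$-optimal point. Moreover, $\dim V\le(m+1)(2k^2+2)$.*

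*Proof.* The counts are immediate. Assume $n\ge m+2$ and put $e=2^{-k}$. Note that $0\preceq H\preceq2I$ and $\operatorname{Range}(B)\subseteq V$.

Let $x$ minimize $q(x)+e\|\Pi x\|^2$ over the feasible set. Then $q(x)\le p^*+e$. We claim that

$$
\operatorname{dist}(x,V)\le2e .
\tag{3.1}
$$

Write $x=x_0+y$ with $x_0\in\operatorname{Range}(B)$ and $y\in L:=\operatorname{Null}(B^T)$. If $\|x_0\|=1$, then $x=x_0\in V$. Otherwise $y$ globally solves a TRS on $L$. By Theorem 1.1 there is $\theta\ge0$ such that

$$
(A+e\Pi+\theta I)x+a\in\operatorname{Range}(B),\qquad A+e\Pi+\theta I\succeq0\ \text{ on }L .
$$

Since $\dim U=m+1$, the space $L\cap U$ is nonzero, and hence $\theta\ge-\lambda_{m+1}$. Applying $\Pi$ to the first relation gives

$$
(H+sI)\Pi x=z\in\operatorname{Range}(Z),\qquad s:=\lambda_{m+1}+e+\theta\ge e .
$$

If $s\ge2^k$, then $\Pi x-z/s=-H\Pi x/s$ has norm at most $2e$, and (3.1) follows.

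Otherwise $2^i\le s<2^{i+1}$ for one of the indices $i$ in Step 3. If $s=2^i$, then $x\in V$. If not, define

$$
R(h):=\left(\frac{h-2^i}{h+2^i}\cdot\frac{s-2^i}{s+2^i}\right)^k .
$$

Then $R(-s)=1$, so $(1-R(h))/(h+s)$ is a linear combination of the functions $(h+2^i)^{-j}$, $1\le j\le k$. It follows that $\Pi x-R(H)\Pi x\in V$. Since $|R(h)|\le3^{-k}$ for $h\ge0$, this proves (3.1).

Let $\bar x$ be the orthogonal projection of $x$ onto $V$. Then $B^T\bar x=B^Tx$ and $\|\bar x\|\le\|x\|$, so $\bar x$ is feasible. On the ball, $q$ is $4$-Lipschitz. Therefore $q(\bar x)\le p^*+9e\le p^*+\varepsilon$. ∎

Lemma 3.1 and Theorem 3.1 apply to every normalized matrix that gives the same answers, so the runs are certificates. This proves part 1 of Theorem 1.2.

## 4 Two Classes of Hard Problems

### 4.1 Class I: Linear Constraints

Fix integers $d\ge2$ and $r\ge1$, and set

$$
m=r+2d+2,\qquad K=2^d,\qquad \Lambda=e^{2\sqrt K},\qquad t_j=e^{j/\sqrt K}\quad(0\le j<K).
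$$

All implied constants below are absolute. In particular, they do not depend on $r$.

#### 4.1.1 The constraints

Let $\xi=(u,t,s)\in\mathbb R^r\times\mathbb R\times\mathbb R^d$, and put $\tau_l=t_{2^l-1}$. Define linear functions of $\xi$ by

$$
\alpha_0=\omega_0=t,\qquad \alpha_l=\alpha_{l-1}-s_l/\tau_l,\qquad \omega_l=\omega_{l-1}+s_l\qquad(1\le l\le d),
$$

and write $\omega=\omega_d$. Let $\Xi$ be the polyhedron given by the $m$ inequalities

$$
u\ge0,\qquad \sum_{i=1}^r u_i\le t,\qquad 0\le s_l\le\tau_l\alpha_{l-1}-\omega_{l-1}\ \ (1\le l\le d),\qquad \alpha_d\le1 .
$$

**Lemma 4.1.** *On $\Xi$ we have $\omega\ge t^2$. For each $1\le i\le r$ and $0\le j<K$ there is a point $\xi^{ij}\in\Xi$ with*

$$
u=t_je_i,\qquad t=t_j,\qquad \omega=t_j^2,\qquad \|\xi^{ij}\|\le2\Lambda ,
$$

*where $e_i$ is the $i$-th unit vector.*

*Proof.* Fix $t\ge0$. As $s_l$ runs from $0$ to its upper bound, $(\alpha_l,\omega_l)$ runs along the segment from $(\alpha_{l-1},\omega_{l-1})$ to its image under the map

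$$
(\alpha,\omega)\mapsto(\omega/\tau_l,\ \tau_l\alpha).
$$

The set $\{\alpha,\omega\ge0:\ \alpha\omega\ge t^2\}$ is convex, contains $(t,t)$, and is preserved by this map. Hence $\omega_d\ge\alpha_d\omega_d\ge t^2$.

We next show by induction that $(\alpha_l,\omega_l)$ can equal $(t/t_j,\ t\,t_j)$ for every $j<2^l$. This is clear for $l=0$. For $j<2^{l-1}$ we have $t_j^2\le\tau_l$, so the upper bound on $s_l$ is nonnegative at this point. The choice $s_l=0$ keeps the index $j$, and the largest choice replaces it by $2^l-1-j$.

Now take $l=d$ and $t=t_j$, which gives $(\alpha_d,\omega_d)=(1,t_j^2)$. Since $\omega=t+\sum_l s_l$, we have $\|\xi^{ij}\|\le t+\omega\le2\Lambda$. ∎

#### 4.1.2 The objective

Let $Y\subset L^2(0,\infty)$ be the span of the functions $f_j(v)=e^{-t_jv}$. We identify $Y$ with $\mathbb R^K$ through an orthonormal basis. Define $S\succeq0$ and $g\in Y$ by

$$
y^TSy=\int_0^\infty y'(v)^2\,dv,\qquad g^Ty=y(0).
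$$

Direct integration and integration by parts give

$$
\|f_j\|^2=\frac1{2t_j},\qquad f_j^TSf_j=\frac{t_j}2,\qquad g^Tf_j=1,\qquad (S+t_j^2I)f_j=t_jg .
\tag{4.1}
$$

Let $\kappa$ be the smallest eigenvalue of the Gram matrix $G=[1/(t_j+t_k)]$, and set $\eta=\kappa/(2K)$. Since the $f_j$ form a basis of $Y$,

$$
\sum_j f_jf_j^T\succeq\kappa I .
\tag{4.2}
$$

**Lemma 4.2.**

1. *We have $\kappa\le1/2$, and $\kappa^{-1}$, $\|S\|$, $\|g\|$ are all at most $e^{O(\sqrt K)}$.*
2. *For $t\ge0$ and $y\in Y$, we have $y^T(S+t^2I)y\ge t\,(g^Ty)^2$.*
3. *A closed interval of length $2\eta$ contains at most one eigenvalue of $S$, counting multiplicity.*

*Proof.* (1) First, $\kappa\le G_{00}=1/2$. Put $h=1/\sqrt K$. The formula for the inverse of a Cauchy matrix gives

$$
(G^{-1})_{jj}=2t_j\prod_{k\ne j}\Big(\frac{t_j+t_k}{t_j-t_k}\Big)^2=2t_j\prod_{k\ne j}\coth^2\frac{|j-k|h}{2}.
$$

By monotonicity,

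$$
\sum_{l\ge1}\log\coth\frac{lh}2\le\frac1h\int_0^\infty\log\coth\frac v2\,dv=\frac{\pi^2}{4h}.
$$

Hence $\kappa^{-1}\le\operatorname{tr}G^{-1}\le2Ke^{(1+\pi^2)\sqrt K}$.

A unit vector $y=\sum_jc_jf_j$ has $\sum_jc_j^2\le\kappa^{-1}$. By the Cauchy–Schwarz inequality, $y^TSy\le\kappa^{-1}\sum_jt_j/2$ and $(g^Ty)^2\le K\kappa^{-1}$.

(2) We have $\int(y'^2+t^2y^2)\ge-2t\int yy'=t\,y(0)^2$.

(3) Suppose that $S$ has two orthonormal eigenvectors with eigenvalues in $[\theta,\theta+2\eta]$. We may assume $\theta\ge0$. Their span contains a unit vector $w$ with $g^Tw=0$, and $\|(S-\theta I)w\|\le2\eta$. By (4.1),

$$
(\theta+t_j^2)\,w^Tf_j=-\big((S-\theta I)w\big)^Tf_j .
$$

Since $t_j\ge1$, this gives $(w^Tf_j)^2\le2\eta^2$. Then (4.2) implies $\kappa\le2K\eta^2=\kappa^2/(2K)$, contradicting $\kappa\le1/2$. ∎

Define $\gamma,\sigma>0$ by

$$
\gamma^2=\frac{\eta\kappa}{8\Lambda},\qquad \sigma=\frac{\gamma^2}{2\Lambda}.
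$$

The variable of our eTRS is $x=(\sigma\xi,\ z,\ y)$, with $z\in\mathbb R$ and $y=(y_1,\dots,y_r)\in Y^r$. The constraints are $\|x\|\le1$ and $\xi\in\Xi$. The objective is the quadratic

$$
q(x)=2\omega(1-z)+\gamma^2t+\sum_{i=1}^r\big(y_i^TSy_i-2\gamma u_i\,g^Ty_i\big).
\tag{4.3}
$$

The dimension is $n=rK+r+d+2\ge m+2$.

**Lemma 4.3.** *We have $q\ge0$ on the feasible set. For each $i,j$ there is a feasible point $x^{ij}$ with $y_i=\gamma f_j$, all other blocks of $y$ zero, and*

$$
q(x^{ij})\le2\Lambda\gamma^4=\eta\kappa\gamma^2/4 .
$$

*Proof.* At a feasible point, Lemma 4.1 and the ball constraint give

$$
2\omega(1-z)\ge\omega(1-z^2)\ge t^2\|y\|^2 .
$$

Using Lemma 4.2(2), and then $u\ge0$ and $\sum_iu_i\le t$, we get

$$
q(x)\ge\gamma^2t+\sum_i\big(t\,(g^Ty_i)^2-2\gamma u_i\,g^Ty_i\big)\ge\sum_iu_i\,(g^Ty_i-\gamma)^2\ge0 .
$$

For $x^{ij}$, take $\xi=\xi^{ij}$ and $y$ as stated. Then $\sigma^2\|\xi\|^2\le\gamma^4$ and $\|y\|^2\le\gamma^2/2$. Hence $\zeta:=\sigma^2\|\xi\|^2+\|y\|^2\le\gamma^2$. Put $z=\sqrt{1-\zeta}$, so that $2(1-z)=\zeta+(1-z)^2$ and $0\le1-z\le\zeta$.

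By (4.1), the terms of (4.3) after the first sum to $-\gamma^2t_j/2$. This equals $-\omega\|y\|^2$. Therefore

$$
q(x^{ij})=\omega\big(\sigma^2\|\xi\|^2+(1-z)^2\big)\le2\Lambda\gamma^4 . \qquad∎
$$

#### 4.1.3 The lower bound

Let $A$ and $a$ be the data of (4.3), and put $M=1+\|A\|+\|a\|$. The coupling between $u$ and $y$ has norm $\gamma\|g\|/\sigma$. Since $\omega=t+\sum_ls_l$, the other terms involving $\xi$ have norm $O(\sqrt d/\sigma)$. By Lemma 4.2(1), $M\le e^{O(\sqrt K)}$. Dividing $q$ by $M$ gives a normalized instance.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that this normalized instance has no certificate of accuracy $e^{-C_0\sqrt K}$ with $N$ calls, whenever $8mN+1\le rK/2$.*

*Proof.* Calls for $A/M$ are rescaled calls for $A$, so we work with $A$.

We first check the hypothesis of Lemma 2.2. The compression of $A$ to the subspace $Y^r$ is $I_r\otimes S$. By Lemma 4.2(3), it has at most $r$ eigenvalues in any closed interval of length $2\eta$. Let $L$ have codimension at most $m$. Then $L\cap Y^r$ has codimension at most $m$ in $Y^r$, and at most $r+d+2\le m$ in $L$. By interlacing, compressing to codimension $p$ changes the number of eigenvalues in an interval by at most $p$. So the compression of $A$ to $L$ has at most $r+2m\le3m$ eigenvalues in the interval.

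Now take any $N$ calls with their answers, and any feasible point $\bar x$. Let $W$ be spanned by $\bar x$ and the $N$ subspaces from Lemma 2.2. Let $P$ be the orthogonal projector onto $Y^r\cap W^\perp$. Then

$$
\operatorname{rank}P\ge rK-8mN-1\ge rK/2 .
$$

All the answers are valid for $A':=A-\eta P$, and $\|A'\|\le M$. Let $q'$ be the objective with $A'$ in place of $A$. Since $P\bar x=0$, Lemma 4.3 gives $q'(\bar x)=q(\bar x)\ge0$.

On the other hand, (4.2) gives

$$
\sum_{i,j}\|Px^{ij}\|^2\ge\gamma^2\kappa\operatorname{rank}P .
$$

The sum has $rK$ terms, so $\|Px^{ij}\|^2\ge\gamma^2\kappa/2$ for some $i,j$. For this feasible point,

$$
q'(x^{ij})\le\frac{\eta\kappa\gamma^2}4-\frac{\eta\kappa\gamma^2}2=-\frac{\eta\kappa\gamma^2}4 .
$$

After normalization, $\bar x$ therefore has error at least $\eta\kappa\gamma^2/(4M)$ for $A'$. This exceeds $e^{-C_0\sqrt K}$ for a suitable absolute constant $C_0$. ∎

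*Proof of Theorem 1.2, parts 2 and 3.* One call is needed already for $n=2$, $a=0$ and redundant linear constraints. Indeed, any point $\bar x$ has error $1$ for $A'=-vv^T$, where $v\perp\bar x$ is a unit vector. By decreasing $c$, we may thus assume that the claimed bounds are large.

For part 2, let $d$ be the largest integer with

$$
d\le m/3-1\qquad\text{and}\qquad C_0\,2^{d/2}\le\log(1/\varepsilon).
$$

Put $r=m-2d-2\ge m/3$. By Theorem 4.1, a certificate of accuracy $\varepsilon$ has

$$
N>\frac{rK/2-1}{8m}\ge\frac K{48}-1 .
$$

By maximality of $d$, we have $K\ge\min\{2^{m/3}/4,\ \log^2(1/\varepsilon)/(2C_0^2)\}$.

For part 3, take $d=\lfloor(m-3)/2\rfloor$, so that $r\in\{1,2\}$. Then $K\ge2^{m/2}/4$ and $N>(K/2-1)/(8m)$. ∎

### 4.2 Class II: A Second Ellipsoid

Linearity of the extra constraints is essential for the upper bounds. Consider the CDT problem

$$
\min\{x^TAx:\ g_+(x)\le0,\ g_-(x)\le0\},
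$$

where $g_\pm$ are known quadratics with quadratic parts $x^TB_\pm x$ and $B_\pm\succ0$. Here a *solve* takes two multipliers $\theta_\pm$ and a vector $v$. It returns $Av$, $H^\dagger v$ and the inertia of

$$
H=A+\theta_+B_++\theta_-B_- .
$$

Certificates are defined as before, with solves in place of calls and with the bound $\|A'\|\le6$.

**Theorem 4.2.** *For every $K\ge3$ there is a CDT problem in $\mathbb R^{K+1}$, with $I\preceq B_\pm\preceq4I$, $\|A\|\le5$ and feasible set contained in $\{\|x\|\le2\}$, for which every certificate of accuracy less than $1/(60K^2)$ has more than $(K-2)/10$ solves.*

*Thus $\Omega(\varepsilon^{-1/2})$ solves can be necessary for accuracy $\varepsilon$, and no number of solves independent of the dimension suffices for exact optimality.*

*Proof.* Write $x=(y,z)\in\mathbb R^K\times\mathbb R$, put $\nu_i=i/(2K)$, and define

$$
g_\pm=\sum_{i=1}^K(3-\nu_i^2\pm2\nu_i)\,y_i^2+z^2\mp2z-3,\qquad x^TAx=\|y\|^2-g_+-g_--6 .
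$$

The bounds on $A$ and $B_\pm$ are immediate. Feasibility implies $|z|\le1$, and $g_++g_-\le0$ implies $\|x\|^2\le3$. Expansion gives the identity

$$
(3+z^2)(\|y\|^2-1)=\sum_i(\nu_i-z)^2y_i^2+\frac{1+z}2\,g_++\frac{1-z}2\,g_- .
$$

At a feasible point the right-hand side is at least $g_++g_-$, which is nonpositive. Hence $\|y\|^2-1\ge g_++g_-$, that is, $x^TAx\ge-5$. Equality holds at the $K$ feasible points $(e_i,\nu_i)$.

The matrix $H$ is diagonal. Its first $K$ entries are $\psi(\nu_i)$, where

$$
\psi(\nu)=1+\alpha(3-\nu^2)+\beta\nu,\qquad \alpha=\theta_++\theta_--2,\qquad \beta=2(\theta_+-\theta_-).
$$

Put $\eta=1/(30K^2)$, and suppose that $|\psi|\le\eta$ at three of the nodes $\nu_i$. The first and second divided differences at these nodes are then bounded by $4K\eta$ and $8K^2\eta$. Thus $|\alpha|\le8K^2\eta$, and Newton's interpolation formula gives $|\psi(0)|\le5K^2\eta$. This contradicts $\psi(0)-3\alpha=1$. So $H$ has at most three eigenvalues in $[-\eta,\eta]$.

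For each solve, collect $v$, $H^\dagger v$ and the window of $H$ at $0$. Together with a proposed feasible point $\bar x$, a list of $N$ solves gives a subspace $W$ of dimension at most $5N+1$. Suppose that $N\le(K-2)/10$. The projector $P$ onto $(\mathbb R^K\times\{0\})\cap W^\perp$ then has rank at least $K/2$. Hence $\|P(e_i,\nu_i)\|^2\ge1/2$ for some $i$.

As in case (S) of Lemma 2.2, all answers remain valid for $A-\eta P$. For this matrix, $\bar x$ has value at least $-5$, while $(e_i,\nu_i)$ has value at most $-5-\eta/2$. ∎

## 5 Conclusion

We have determined, in the call model, how far the eigenvalue approach of [20] extends to many linear constraints. An exact solution needs exponentially many calls in the worst case. At accuracy $\varepsilon$, the search over active sets can be moved to a problem whose size does not depend on $n$, using $O(\log^2(1/\varepsilon))$ calls. This count is optimal as soon as $m\ge6\log_2\log(1/\varepsilon)$. For the CDT problem, the number of solves with the Lagrangian Hessian must grow like a power of $1/\varepsilon$.

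Two gaps remain. The base of the exponential for exact solution is located only between $\sqrt2$ and $2$. Also, the lower bounds concern certificates, so they do not cover randomized methods that are allowed to fail with positive probability.

## Bibliography

1. S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. *SIAM J. Optim.*, 27, 2017.
2. H. Al Daas and N.I.M. Gould. Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems. arXiv:2511.11135, 2025.
3. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017.
4. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26, 2001.
5. D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 26, 2016.
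6. D. Bienstock and A. Michalka. Polynomial solvability of variants of the trust-region subproblem. In *Proc. SODA*, 2014.
7. I.M. Bomze and M.L. Overton. Narrowing the difficulty gap for the Celis–Dennis–Tapia problem. *Math. Program.*, 151, 2015.
8. S. Burer and K.M. Anstreicher. Second-order-cone constraints for extended trust-region subproblems. *SIAM J. Optim.*, 23, 2013.
9. Y. Carmon and J.C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. arXiv:1806.09222, 2018.
10. D.M. Gay. Computing optimal locally constrained steps. *SIAM J. Sci. Statist. Comput.*, 2, 1981.
11. Y. Hsia and R.-L. Sheu. Trust region subproblem with a fixed number of additional linear inequality constraints has polynomial complexity. Report, Beihang University, 2013.
12. D. Ingerman, V. Druskin, and L. Knizhnerman. Optimal finite difference grids and rational approximations of the square root I. Elliptic problems. *Comm. Pure Appl. Math.*, 53, 2000.
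13. V. Jeyakumar and G.Y. Li. Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization. *Math. Program.*, 147, 2014.
14. S. Lucidi, L. Palagi, and M. Roma. On some properties of quadratic programs with a convex quadratic constraint. *SIAM J. Optim.*, 8, 1998.
15. J.M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*, 4, 1994.
16. J.J. Moré and D.C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.*, 4, 1983.
17. A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. D.J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.
19. N. Rontsis, P.J. Goulart, and Y. Nakatsukasa. An active-set algorithm for norm constrained quadratic problems. arXiv:1906.04022, 2019.
20. M. Salahi, A. Taati, and H. Wolkowicz. Local nonglobal minima for solving large scale extended trust region subproblems. arXiv:1512.07628, 2015.
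21. M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221, 2018.
22. J.F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 28, 2003.
23. J. Wang and Y. Xia. Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem. *SIAM J. Optim.*, 30, 2020.
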